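\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\D}{\mathcal E}
\newcommand{\head}[1]{\medskip\noindent\underline{\textbf{#1}}}

\title{A second phase transition of the Sinkhorn-Knopp algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kun He proved that the Sinkhorn-Knopp algorithm reaches error $\varepsilon$ in $O(\ln(n/\varepsilon))$ iterations on a matrix in $[0,1]^{n\times n}$ if a fraction $\gamma>1/2$ of every row and column is at least a constant $\rho$. Such a matrix has more than $n^2/2$ nonzero entries.

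For the upper bound, we show that density is needed only relative to an expanding host graph, whose degree can be $n^{o(1)}$. He's theorem is the case of the complete host. In a random host of expected degree $d\ge\ln^2n$, the bound holds simultaneously for all matrices of relative density $\gamma>1/2$ once $d=\Omega(d^*)$, where
\[
d^*=\exp\sqrt{\ln(1/(\gamma\rho))\,\ln n}.
\]
Under a quantitative Hall condition, any fixed positive relative density suffices.

For the lower bound, we show that for fixed $\gamma,\rho<1$ this threshold is exact up to a constant factor. If $d=o(d^*)$, the optimal coefficient of $\ln(n/\varepsilon)$ is $\Phi^{1+o(1)}$, where $\Phi=d^{-1/2}(\gamma\rho)^{-\ln n/(2\ln d)}\to\infty$. Thus the known transition in the density is accompanied by a transition in the sparsity.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

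To scale a nonnegative matrix is to multiply its rows and columns by positive numbers so that they have prescribed sums. We consider $n\times n$ matrices, with all target sums equal to one. The Sinkhorn-Knopp algorithm~\cite{SK67} normalizes the rows and the columns in turn. An iteration takes time proportional to the number of nonzero entries, which makes the method attractive for sparse inputs.

General bounds on the number of iterations are polynomial in $1/\varepsilon$~\cite{CK21}, and this cannot be avoided even for $n=2$~\cite{KK93}. For a fully indecomposable input, Knight~\cite{Kni08} showed that the asymptotic rate is governed by the second singular value $\sigma$ of the doubly stochastic limit. That quantity is not readily visible in the input.

He~\cite{He25} found a condition that is. Suppose that all entries lie in $[0,1]$ and that each row and column has at least $\gamma n$ entries of size at least $\rho$. If $\gamma>1/2$, then $O(\rho^{-18}(2\gamma-1)^{-5}\ln(n/(\rho\varepsilon)))$ iterations suffice, whereas $\Omega(n/\varepsilon)$ may be needed if $\gamma<1/2$. He extended this to general marginals in~\cite{He26a}. In~\cite{He26b} he proved a global iteration bound in terms of $1-\sigma$ and the range of the scaling factors, and bounded that range under spectral assumptions. For inputs of constant positive density with sufficient expansion, he also bounded $1-\sigma$ from below. These lower bounds on $1-\sigma$ require $\Omega(n^2)$ large entries. The spectral analysis of gradient methods by Kwok, Lau and Ramachandran~\cite{KLR21} permits sparse inputs, but it needs row and column sums that already agree to within a factor $1+O(1/\ln n)$. This leaves two questions.
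\begin{itemize}
\item Does a density condition force logarithmic convergence for matrices with far fewer than $n^2$ nonzero entries?
\item If so, at what sparsity does it stop doing so?
\end{itemize}

\subsection{Main Results}
Throughout, $n\ge2$ and $0<\varepsilon\le1$. A \emph{line} is a row or a column. The \emph{error} of a matrix with row sums $r_i$ and column sums $c_j$ is $\sum_i|r_i-1|+\sum_j|c_j-1|$. Let $T(B,\varepsilon)$ be the number of iterations needed to reach error at most $\varepsilon$ on input $B$.

A \emph{host} is a bipartite graph $G$ with $n$ vertices on each side and maximum degree $\Delta\ge1$. We identify it with its $n\times n$ zero-one matrix. A matrix $B$ is \emph{$(\gamma,\rho)$-dense in $G$} if $0\le B\le G$ entrywise and every line of $B$ has at least $\gamma\Delta$ entries that are at least $\rho$. For $G=K_{n,n}$ this is He's hypothesis.

We call $G$ a \emph{$\lambda$-expander} if $\norm{G/\Delta-\theta\one\one^\top/n}_{\rm op}\le\lambda$ for some $\theta\in[0,1]$. Thus $K_{n,n}$ is a $0$-expander. The random host $G(n,d)$ contains each edge independently with probability $d/n$, where we always assume $\ln^2n\le d\le n$. We write \emph{whp} for ``with probability tending to one''. Put
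\[
a=\gamma\rho,\qquad d^*=\exp\sqrt{\ln(1/a)\ln n},\qquad
\Phi=\frac1{\sqrt d}\exp\Bigl(\frac{\ln(1/a)\ln n}{2\ln d}\Bigr).
\]

\head{Upper bounds.} Our first theorem replaces the complete host by a sparse one.

\begin{theorem}\label{thm-upper}
Fix $\gamma\in(1/2,1]$ and $\rho\in(0,1]$. There is $\lambda_0=\lambda_0(\gamma,\rho)>0$ such that the bound
\[
T(B,\varepsilon)=O(\ln(n/\varepsilon))\quad\text{for all $\varepsilon$ and all $B$ that are $(\gamma,\rho)$-dense in $G$}
\]
holds
\begin{enumerate}
\item[(a)] for every $\lambda$-expander $G$ with $\lambda\le\min\{\lambda_0,(d^*)^{-1/\sqrt2}\}$;
\item[(b)] whp for $G=G(n,d)$, if $d=\Omega(d^*)$.
\end{enumerate}
For $G=K_{n,n}$ we have $T(B,\varepsilon)=O(\rho^{-3}(2\gamma-1)^{-2}\ln(n/(\rho\varepsilon)))$ with an absolute constant.
\end{theorem}

Part (a) contains~\cite[Theorem 1.1]{He25}. For large $n$ and $a<1$ it also covers all bipartite Ramanujan graphs of degree at least $4(d^*)^{\sqrt2}=n^{o(1)}$. In part (b) the matrix may be chosen by an adversary who sees the host. In both cases the running time is within a factor $O(\ln(n/\varepsilon))$ of the number of nonzero entries, which can be $n^{1+o(1)}$. We have not optimized the exponents in the last sentence of the theorem.

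The assumption $\gamma>1/2$ can be replaced by a quantitative Hall condition.

\begin{theorem}\label{thm-hall}
Fix $a,h\in(0,1]$ and define $d^*$ with this $a$. Parts (a) and (b) of Theorem~\ref{thm-upper} hold, with constants depending on $a$ and $h$, for all $0\le B\le G$ that have line sums at least $a\Delta$ and satisfy
\begin{equation}\label{eq-hall}
\sum_{i\in I,\,j\in J}B_{ij}\ge h\Delta\min\{|I|,|J|\}\qquad\text{whenever }|I|+|J|\ge n.
\end{equation}
\end{theorem}

Condition \eqref{eq-hall} is close to the robust expansion of~\cite{KOT10} and to the buffered expansion of~\cite{He26b}. The new point is that it gives logarithmic convergence in sparse hosts.

\head{Lower bounds.} Below $d^*$ we determine the worst-case slowdown.

\begin{theorem}\label{thm-lower}
Fix $\gamma\in(1/2,1)$ and $\rho\in(0,1]$, and let $d=o(d^*)$. Then $\Phi\to\infty$, and whp the $(\gamma,\rho)$-dense matrices in $G(n,d)$ have the following properties.
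\begin{enumerate}
\item[(a)] Every such $B$ satisfies $T(B,\varepsilon)\le\Phi^{1+o(1)}\ln(n/\varepsilon)$ for all $\varepsilon$.
\item[(b)] Some such $B$ satisfies $T(B,1/n)\ge\Phi^{1-o(1)}$. If $\rho=1$, it is a zero-one matrix.
\item[(c)] If $\rho<1$, some such $B$ satisfies $T(B,\varepsilon)\ge\Phi^{1-o(1)}\ln(n/\varepsilon)$ for all $\varepsilon\le\varepsilon_0(B)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $\gamma\in(1/2,1)$ and $\rho\in(0,1)$. The bound of Theorem~\ref{thm-upper} holds whp in $G(n,d)$ if and only if $d=\Omega(d^*)$.
\end{corollary}

For polylogarithmic $d$ the slowdown is $\Phi=n^{\Theta(1/\ln\ln n)}$. This contrasts with the local resilience of perfect matchings. Sudakov and Vu~\cite{SV08} showed that a random graph of degree $d\gg\ln n$ keeps a perfect matching when almost half of the edges at each vertex are deleted. Fast scaling is resilient only at a much larger degree. Section~\ref{sec-half} notes that the critical density in random hosts is still $1/2$.

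\subsection{Technique Overview}
\mbox{}

\head{Tails of the scaling factors.}
In the dense case all scaling factors are comparable, so the limit inherits the structure of the input. This fails in a sparse host. Instead, the factors satisfy a linear inequality $x\le a^{-1}Qx$, where $Q$ is a walk that spreads out in about $\ln n/(2\ln d)$ steps. Hence they are at most about $K=a^{-\ln n/(2\ln d)}$, and very few are large. An entry of the limit is then at most about $K^2/d=\Phi^2$. We show that a singular vector with $1-\sigma\ll\min\{1,1/\Phi\}$ cannot concentrate on a small set. Exceptional lines can therefore be ignored when we compare the limit with the input.

\head{Two trees joined by an edge.}
For the lower bound we grow disjoint trees from the two ends of an edge and thin out every second level. This drives down the factors at the children of both roots, until the edge carries all but about $1/\Phi$ of the mass of its row and column. It then behaves like the slow $2\times2$ example of~\cite{KK93}. Thinning the two trees to slightly different depths forces the algorithm to move along the slow direction.

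\section{Preliminary}

\head{Notation.}
Products, reciprocals and inequalities of vectors are entrywise, and a scalar also denotes a constant vector. Let $\bar f=\frac1n\sum_if_i$, $\ip fg=\frac1n\sum_if_ig_i$ and $\norm f=\ip ff^{1/2}$. The \emph{measure} of $I\subseteq[n]$ is $|I|/n$. For a matrix $M$, let $r(M)$ and $c(M)$ be its vectors of row and column sums, and put
\[
M(I,J)=\ip{\one_I}{M\one_J},\qquad \D_M(f,g)=\frac1n\sum_{i,j}M_{ij}(f_i-g_j)^2.
\]
We call $(f,g)$ a \emph{test pair} if $\bar f=\bar g=0$ and $\norm f=\norm g=1$. For $M\ge0$ the Schur test says that $\norm M_{\rm op}^2\le\max r(M)\cdot\max c(M)$.

\head{Tools about expanders.}
Let $G$ be a $\lambda$-expander with $\lambda\le1$, and put $W=G/\Delta$. Its line sums are at most one. For every $g\ge0$,
\begin{equation}\label{eq-exp}
Wg\le\bar g+w\quad\text{for some $w\ge0$ with }\norm w\le\lambda\norm g.
\end{equation}
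The same holds for $W^\top$. Hence, for $f,g\ge0$,
\begin{equation}\label{eq-mix}
\ip f{Wg}\le\bar f\bar g+\lambda\norm f\norm g,\qquad \norm{WW^\top g}\le2\bar g+\lambda^2\norm g.
\end{equation}
The definition also gives
\begin{equation}\label{eq-restrict}
\norm{\diag(\one_I)W}_{\rm op},\ \norm{W\diag(\one_I)}_{\rm op}\le2\lambda\qquad\text{if }|I|\le\lambda^2n.
\end{equation}

Call $\nu\in[\lambda^2,2\lambda]$ \emph{admissible} if every nonempty set of at most $\lambda^6n$ vertices induces a subgraph with a vertex of degree at most $\nu\Delta$. The value $2\lambda$ is always admissible. Indeed, by \eqref{eq-restrict} such a set $I\cup J$ spans at most $2\lambda\Delta\sqrt{|I||J|}\le\lambda\Delta(|I|+|J|)$ edges. Random hosts do better; the following standard properties are proved in Appendix~\ref{app-random}.

\begin{fact}\label{fact-random}
Let $\zeta=1/\ln d$. There is an absolute constant $C_1$ such that whp $G(n,d)$ satisfies the following.
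\begin{enumerate}
\item All degrees lie in $[(1-\zeta)d,(1+\zeta)d]$.
\item It is a $\lambda$-expander with $\lambda=C_1/\sqrt d$, and $\nu=\lambda^2$ is admissible.
\item Every set $S$ of at most $n/d^2$ vertices on one side has at least $(1-\zeta)d|S|$ neighbors.
\end{enumerate}
\end{fact}

\head{Tools about the Sinkhorn-Knopp algorithm.}
Multiplying the input by a scalar does not change the iterates, so we work with $A=B/\Delta$. Put
\[
y^{(0)}=1,\qquad x^{(k)}=1/(Ay^{(k)}),\qquad y^{(k+1)}=1/(A^\top x^{(k)}).
\]
The iterates are $A^{(2k)}=\diag(x^{(k)})A\diag(y^{(k)})$ and $A^{(2k+1)}=\diag(x^{(k)})A\diag(y^{(k+1)})$. Their error is nonincreasing. Indeed, $r(A^{(2k+1)})-1=A^{(2k+1)}(1-c(A^{(2k)}))$ and $A^{(2k+1)}$ is column stochastic; the other step is symmetric.

Suppose that $A$ is fully indecomposable, that is, it has no zero submatrix $I\times J$ with $I,J\ne\emptyset$ and $|I|+|J|=n$. Then there are $x,y>0$ for which $P=\diag(x)A\diag(y)$ is doubly stochastic~\cite{SK67}. They satisfy $1/x=Ay$ and $1/y=A^\top x$. We write $\sigma$ for the second singular value of $P$.

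Up to constants, the next lemma is~\cite[Theorem 1.1]{He26b}. We include a short proof. It combines the inequalities \eqref{eq-jensen}, also used there, with a dichotomy like that of~\cite[Lemma 3.7]{He25}.

\begin{lemma}\label{lem-global}
Let $\sigma<1$, $R=\max y/\min y$ and $z_k=y^{(k)}/y$. Then $\norm{z_k}$ and $\norm{1/z_k}$ are nonincreasing, $z_k$ tends to a positive constant vector, and
\[
T(A,\varepsilon)\le2+\frac{16}{1-\sigma}\ln\frac{8n^2R}\varepsilon.
\]
\end{lemma}

\begin{proof}
We have $x^{(k)}=x/(Pz_k)$ and $1/z_{k+1}=P^\top(1/(Pz_k))$. By Jensen's inequality,
\begin{equation}\label{eq-jensen}
z_{k+1}\le P^\top Pz_k,\qquad 1/z_{k+1}\le P^\top P(1/z_k).
\end{equation}
So the norms and the means of $z_k$ and $1/z_k$ are nonincreasing. The product of the two means is at least one. Rescale $(x,y)$ so that $\bar z_k\to1$. Then both means are always at least one, and in particular $z_0,1/z_0\le R$.

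Let $p_k=(z_k-1)_+$ and $q_k=(1/z_k-1)_+$. By \eqref{eq-jensen}, $\norm{p_{k+1}}\le\norm{Pp_k}$ and $\norm{q_{k+1}}\le\norm{Pq_k}$. One of $p_k,q_k$, call it $p$, has support of measure at most $1/2$. Then $\bar p^2\le\norm p^2/2$, so
\[
\norm{Pp}^2\le\bar p^2+\sigma^2(\norm p^2-\bar p^2)\le\tfrac{1+\sigma^2}2\norm p^2\le e^{-(1-\sigma)/2}\norm p^2.
\]
Hence $\norm{p_k}\norm{q_k}\le b_k^2$, where $b_k=Re^{-(1-\sigma)k/8}$. So one vector $w\in\{z_k,1/z_k\}$ has $\norm{(w-1)_+}\le b_k$. Since $\bar w\ge1$, this gives $|w-1|\le2nb_k$, and thus $z_k\to1$.

If $8n^2b_k\le\varepsilon$, then $\max z_k/\min z_k\le1+8nb_k$. As $A^{(2k)}_{ij}=P_{ij}z_{k,j}/(Pz_k)_i$, the error of $A^{(2k)}$ is at most $8n^2b_k\le\varepsilon$.
\end{proof}

\section{Upper bounds}

In this section we prove Theorems~\ref{thm-upper}, \ref{thm-hall} and~\ref{thm-lower}(a). Until Section~\ref{sec-combine} we assume the following.

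\begin{condition}\label{cond}
The host is a $\lambda$-expander with $0<\lambda\le a/2$. The matrix $A$ satisfies $0\le A\le W$ and has line sums at least $a$.
\end{condition}

Put $\kappa=\lambda^2/a\le1/4$ and $K=\exp\bigl(\frac{\ln(1/a)\ln n}{2\ln(1/\kappa)}\bigr)$. Note that $K\le\sqrt n$. All upper bounds come from the next theorem.

\begin{theorem}\label{thm-gap}
For $a,\tau\in(0,1]$ and $\mu\ge1$ there are $\lambda_0,C>0$ with the following property. Assume Condition~\ref{cond} with $\lambda\le\lambda_0$, and let $\nu$ be admissible. Suppose that $A$ has a doubly stochastic scaling with $\bar x,\bar y\le\mu$, and that $\D_A(f,g)\ge\tau$ for every test pair. Then all entries of $x$ and $y$ lie in $[1/X,X]$, where $X=10\mu a^{-3}K$, and
\[
\frac1{1-\sigma}\le\frac{16\mu^2}\tau+C\sqrt\nu\,K.
\]
\end{theorem}

\subsection{Tails of the Scaling Factors}
Let $Q=\diag(r(A))^{-1}AA^\top$. Then $Q\one\le\one$, and $Q$ and $Q^\top$ are entrywise at most $a^{-1}WW^\top$. The two lemmas below also hold with rows and columns exchanged.

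\begin{lemma}\label{lem-walk}
Let $u>0$ and $u'=1/(A(1/(A^\top u)))$. Then $u'\le a^{-1}Qu$. Moreover, if $t\ge0$ is an integer and $|I|\ge\kappa^{2t}n$, then the average of $Q^tu$ over $I$ is at most $5\norm u/a$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $r_i(A)^2\le(Av)_i\,(A(1/v))_i$ for $v>0$. Taking $v=A^\top u$ gives the first claim.

If $\phi\ge0$ has mean at most one, so does $Q^\top\phi$, and \eqref{eq-mix} gives $\norm{Q^\top\phi}\le2/a+\kappa\norm\phi$. For $\phi=(n/|I|)\one_I$ we obtain
\[
\norm{(Q^\top)^t\phi}\le4/a+\kappa^t\sqrt{n/|I|}\le5/a.
\]
The average in question equals $\ip{(Q^\top)^t\phi}u$.
\end{proof}

\begin{lemma}\label{lem-tail}
Every doubly stochastic scaling satisfies $\norm x\le2\bar x/a$. For each integer $t\ge0$, fewer than $\kappa^{2t}n$ entries of $x$ exceed $10\bar xa^{-t-2}$. In particular, $x\le10\bar xa^{-3}K$.
\end{lemma}

\begin{proof}
The vector $x$ is fixed by $u\mapsto u'$, so $x\le a^{-1}Qx\le a^{-2}WW^\top x$. Taking the inner product with $x$ gives $a\norm x\le\norm{W^\top x}\le\bar x+\lambda\norm x$, which proves the first claim. The second follows from $x\le a^{-t}Q^tx$ and Lemma~\ref{lem-walk}. For the third, take $t=\lceil\ln n/(2\ln(1/\kappa))\rceil$.
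\end{proof}

\subsection{Bounding the Means and the Dirichlet Form}
We now verify the hypotheses of Theorem~\ref{thm-gap}. It is enough to bound $\bar x\bar y$, because we can rescale so that $\bar x=\bar y$. The first such bound is an averaged form of the overlap count of Huber and Law~\cite{HL08}, which also underlies~\cite[Lemma 3.5]{He25}.

\begin{lemma}\label{lem-dense}
Let $B$ be $(\gamma,\rho)$-dense in $G$, let $\delta=2\gamma-1>0$, and let $\lambda\le a\delta/8$. Then $A$ is fully indecomposable, $\bar x\bar y\le2/(\rho^2\delta)$, and $\D_A(f,g)\ge\rho\delta/2$ for every test pair.
\end{lemma}

\begin{proof}
Let $H_{ij}=1/\Delta$ if $B_{ij}\ge\rho$, and $H_{ij}=0$ otherwise. Then $\rho H\le A$, $H\le W$, and $H$ has line sums at least $\gamma$.

Suppose that $A$ vanishes on $I\times J$, with $I,J\neq\emptyset$ and $|I|+|J|=n$. By symmetry we may assume that $I$ has measure $s\le1/2$. Then \eqref{eq-mix} gives $\gamma s\le H(I,J^c)\le s^2+\lambda s$, which contradicts $\lambda<\delta/2$.

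Put $\phi=\min\{1,H^\top x/\bar x\}$ and $\psi=\min\{1,Hy/\bar y\}$. Before truncation both vectors have mean at least $\gamma$. By \eqref{eq-exp} and Lemma~\ref{lem-tail}, truncation lowers each mean by at most $2\lambda/a\le\delta/4$. Also $\rho\bar x\phi\le A^\top x=1/y$, and likewise $\rho\bar y\psi\le1/x$. Since $\psi_i\phi_j\ge\psi_i+\phi_j-1$,
\[
\frac\delta2\le\bar\psi+\bar\phi-1\le\ip\psi{P\phi}=\ip{x\psi}{A(y\phi)}\le\frac1{\rho^2\bar x\bar y}.
\]

Finally, $|2H-W|\le W$ entrywise. So a test pair satisfies
\[
2\ip f{Hg}\le\ip{|f|}{W|g|}+\ip f{Wg}\le1+\lambda.
\]
Hence $\D_A(f,g)\ge\rho\,\D_H(f,g)\ge\rho(2\gamma-1-\lambda)\ge\rho\delta/2$.
\end{proof}

\begin{lemma}\label{lem-hall}
If $B$ satisfies \eqref{eq-hall}, then $A$ is fully indecomposable, $\bar x\bar y\le(8/h)e^{64/(ha^2)}$, and $\D_A(f,g)\ge h^2/4$ for every test pair.
\end{lemma}

\begin{proof}
Full indecomposability is immediate. Let $I,J$ be any sets, of measures $s,t$, and choose $J'\subseteq J$ of measure $\min\{s,t\}$. Then $A(I,[n]\setminus J')\ge h\min\{s,1-s\}$ and $A(I,J\setminus J')\le(t-s)_+\le P(I^c,J)$. Thus
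\[
h\min\{s,1-s\}\le A(I,J^c)+P(I^c,J).
\]
Take $I=\{\ln x>u\}$ and $J=\{-\ln y>u\}$, and integrate over $u\in\mathbb R$. If $m_x$ is a median of $x$, this gives
\[
\frac hn\sum_i\Bigl|\ln\frac{x_i}{m_x}\Bigr|\le\frac1n\sum_{i,j}\Bigl(A_{ij}(\ln x_iy_j)_++P_{ij}(-\ln x_iy_j)_+\Bigr)\le\frac1n\sum_{i,j}(P_{ij}+A_{ij})\le2.
\]
By Lemma~\ref{lem-tail} and the Paley--Zygmund inequality, $x\ge\bar x/2$ on a set of measure at least $a^2/16$. Hence $\bar x\le2m_xe^{32/(ha^2)}$, and likewise for $y$. Applying \eqref{eq-hall} to $I=\{x\ge m_x\}$ and $J=\{y\ge m_y\}$ gives $1\ge P(I,J)\ge m_xm_yh/2$. This proves the bound on $\bar x\bar y$.

View $A$ as a weighted graph on $2n$ vertices, and add loops to make it a symmetric Markov chain. Consider a vertex set $I\cup J$ with $s+t\le1$ and, say, $s\ge t$. Then $A(I,J^c)\ge hs\ge h(s+t)/2$, so the conductance is at least $h/2$. By Cheeger's inequality the spectral gap is at least half the squared conductance~\cite{SJ89}. Hence $\D_A(f,g)\ge(h^2/8)(\norm f^2+\norm g^2)$.
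\end{proof}

\subsection{The Spectral Gap of the Limit}
We work under the hypotheses of Theorem~\ref{thm-gap}, with $\lambda_0$ small enough in terms of $a,\mu,\tau$. Lemma~\ref{lem-tail} gives $x,y\le X$. Hence also $1/x=Ay\le X$ and $1/y\le X$. Define
\[
\eta=\sqrt{\tau/32},\qquad L=10\mu a^{-4},\qquad M=\frac\eta{24L\sqrt\nu}.
\]
Since $\nu\le2\lambda_0$, we have $M\ge L$. Let
\[
I_0=\{x>L\},\quad J_0=\{y>L\},\quad I_1=\{x>M\}\subseteq I_0,\quad J_1=\{y>M\}\subseteq J_0.
\]
Lemma~\ref{lem-tail} with $t=2$ gives $|I_0|+|J_0|\le2\kappa^4n\le\lambda^6n$. Choose a test pair with $Pg=\sigma f$ and $P^\top f=\sigma g$. Then $\D_P(f,g)=2(1-\sigma)$.

\begin{lemma}\label{lem-spread}
If $1-\sigma\le\min\{1/2,\,a\eta^2M/(256X)\}$, then $|f|\le2L^2+w$ for some $w\ge0$ with $\norm w\le\eta$. The same holds for $g$.
\end{lemma}

\begin{proof}
For $i\in I_1$ we have $P_{ij}\ge(M/X)A_{ij}$. Keep only these rows in $\D_P$, and use $(f_i-g_j)^2\ge f_i^2-2|f_i||g_j|$ and \eqref{eq-restrict}. This gives
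\[
2(1-\sigma)\ge\frac MX\bigl(a\norm{f\one_{I_1}}^2-4\lambda\bigr).
\]
So $\norm{f\one_{I_1}}^2\le\eta^2/128+4\lambda/a\le(\eta/8)^2$. Similarly $\norm{g\one_{J_1}}\le\eta/8$.

Set the rows $I_1$ and the columns $J_1$ of $P$ to zero. Write the result as $P_0+P_1+P_2$, where $P_\ell$ contains the edges with exactly $\ell$ ends in $I_0\cup J_0$. Since $|f|\le2P|g|$,
\begin{equation}\label{eq-split}
|f|\le|f|\one_{I_1}+2P(|g|\one_{J_1})+2(P_0+P_1+P_2)|g|.
\end{equation}
We bound the three matrices in turn.
\begin{itemize}
\item We have $P_0\le L^2W$. By \eqref{eq-exp}, $P_0|g|\le L^2+w_0$ with $w_0\ge0$ and $\norm{w_0}\le L^2\lambda$.
\item We have $P_1\le LMW$, and $P_1$ is supported on the rows $I_0$ and the columns $J_0$. By \eqref{eq-restrict}, $\norm{P_1}_{\rm op}\le4LM\lambda\le4LM\sqrt\nu$.
\item Remove the vertices of $I_0\cup J_0$ one at a time, always taking one with at most $\nu\Delta$ neighbors among those that remain. Charge each edge of $P_2$ to the end removed first. The entries of $P_2$ are at most $M^2/\Delta$. So the part charged to rows has row sums at most $\nu M^2$ and column sums at most one. The other part is symmetric. By the Schur test, $\norm{P_2}_{\rm op}\le2M\sqrt\nu$.
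\end{itemize}
Thus \eqref{eq-split} gives $|f|\le2L^2+w$ with
\[
\norm w\le3\eta/8+2L^2\lambda+12LM\sqrt\nu=7\eta/8+2L^2\lambda\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-gap}]
If the hypothesis of Lemma~\ref{lem-spread} fails we are done, because $16\mu^2/\tau\ge2$ and $X/M$ is a constant multiple of $\sqrt\nu K$. So assume that it holds.

By \eqref{eq-exp} and Lemma~\ref{lem-tail}, $1/x=Ay\le\mu+w'$ with $\norm{w'}\le2\lambda\mu/a$. Hence the rows with $x_i<1/(2\mu)$ have measure at most $4\lambda^2/a^2$, and so do the columns with $y_j<1/(2\mu)$. Let $A'$ consist of the entries of $A$ in these lines. Then $P\ge(A-A')/(4\mu^2)$. The vectors $r(A')$ and $c(A')$ have entries in $[0,1]$ and mean at most $8\lambda^2/a^2$. Lemma~\ref{lem-spread} gives $f^2\le8L^4+2w^2$, and similarly for $g$. Therefore
\[
\D_{A'}(f,g)\le2\ip{r(A')}{f^2}+2\ip{c(A')}{g^2}\le256L^4\lambda^2/a^2+8\eta^2\le\tau/2.
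\]
It follows that $2(1-\sigma)=\D_P(f,g)\ge(\tau-\tau/2)/(4\mu^2)$.
\end{proof}

\subsection{Combining the Estimates}\label{sec-combine}

\begin{proof}[Proof of Theorems~\ref{thm-upper}, \ref{thm-hall} and~\ref{thm-lower}(a)]
Lemma~\ref{lem-dense} or Lemma~\ref{lem-hall} supplies constants $\mu$ and $\tau$. For small $\lambda>0$, Theorem~\ref{thm-gap} and Lemma~\ref{lem-global}, with $R\le X^2=O(n)$, give
\begin{equation}\label{eq-master}
T(B,\varepsilon)=O\bigl((1+\sqrt\nu K)\ln(n/\varepsilon)\bigr).
\end{equation}

\emph{Expanders.} Increasing $\lambda$ if necessary, we may assume $\lambda>0$. Take $\nu=2\lambda$, and write $u=\ln(1/\lambda)$ and $b=\ln(1/a)\le u$. The hypothesis says that $b\ln n\le2u^2$. So $\ln K\le u^2/(2u-b)\le(u+b)/2$, and $\sqrt\nu K\le\sqrt{2/a}$.

\emph{The complete host.} It is a $\lambda$-expander for every $\lambda>0$. Let $\lambda\to0$ in Theorem~\ref{thm-gap}, with $\mu^2=2/(\rho^2\delta)$ and $\tau=\rho\delta/2$. This gives $1/(1-\sigma)\le64\rho^{-3}\delta^{-2}$ and $R\le100\mu^2a^{-6}$. Replacing $\gamma$ by $\lceil\gamma n\rceil/n$, we may assume $\delta\ge1/n$. Now apply Lemma~\ref{lem-global}.

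\emph{Random hosts.} By Fact~\ref{fact-random} we may take $\sqrt\nu=\lambda=C_1/\sqrt d$. Then $\ln(1/\kappa)=\ln d+O(1)$, so
\[
\sqrt\nu K=\Phi e^{O(\omega)},\qquad\text{where }\ \omega=1+\Bigl(\frac{\ln d^*}{\ln d}\Bigr)^2.
\]
Note that $\ln\Phi=(\ln d^*-\ln d)(\ln d^*+\ln d)/(2\ln d)$. If $d=\Omega(d^*)$, then $\omega$ and $\Phi$ are $O(1)$. If $d=o(d^*)$, we claim that
\begin{equation}\label{eq-omega}
\omega=o(\ln\Phi).
\end{equation}
When $\ln d\ge\frac12\ln d^*$, we have $\omega\le5$ and $\ln\Phi\ge\ln(d^*/d)\to\infty$. Otherwise $\ln\Phi\ge3\ln^2d^*/(8\ln d)$, so $\omega/\ln\Phi=O(1/\ln d)$. This proves \eqref{eq-omega}, and \eqref{eq-master} gives the stated bounds.
\end{proof}

\section{Lower bounds}

In this section we prove parts (b) and (c) of Theorem~\ref{thm-lower}. Fix a host satisfying Fact~\ref{fact-random}, with $n$ large. Implied constants depend only on $\gamma$ and $\rho$. As $a<1$, we have $\ln n/\ln^2d=O(\omega)$. By \eqref{eq-omega}, a factor $e^{O(\omega)}$ is $\Phi^{o(1)}$.

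\subsection{The Construction}
Put
\[
m=\Bigl\lfloor\frac{\ln n}{2\ln\Delta}\Bigr\rfloor-3,\qquad q=\lfloor(1-\zeta)d\rfloor-1,\qquad\rho'=\min\{1,(1+\zeta)\rho\}.
\]
Then $q\ge\lceil\gamma\Delta\rceil$ because $\gamma<1$. Also
\begin{equation}\label{eq-m}
m\zeta=O(\omega),\qquad\omega=o(m),\qquad a^{-m}/\sqrt\Delta=\Phi e^{O(\omega)}.
\end{equation}
An integer $m'\in[0,m]$ will be chosen later.

Fix an edge between a row $i_0$ and a column $j_0$, and call its ends the \emph{roots}. Let $V$ be the set of vertices within distance $2m+1$ of a root. Then $|V|\le4\Delta^{2m+1}\le n/d^2$. By Fact~\ref{fact-random}(3) and Hall's theorem, the vertices of $V$ can be given pairwise disjoint sets of $q+1$ neighbors each. Discard one element from each set, choosing a root if the set contains one. We obtain disjoint sets $\Gamma(v)$ of $q$ neighbors of $v\in V$, none of which contains a root.

From each root we grow a tree with levels $0,\dots,2m+1$. Vertices on levels $0,\dots,2m$ are \emph{internal}. In the tree of $i_0$ the levels $0,2,\dots,2m$ are \emph{thin}. In the tree of $j_0$ the levels $0,2,\dots,2m'$ are thin. A vertex $v$ on a thin level takes $\lceil\gamma\Delta\rceil$ elements of $\Gamma(v)$ as children. Every other internal vertex takes all of $\Gamma(v)$. No vertex is reached twice, since each vertex lies in at most one set $\Gamma(v)$ and the roots lie in none.

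Define $B$ on the edges of $G$ as follows.
\begin{itemize}
\item Edges from a thin level to its children have weight $\rho'$.
\item The other tree edges and the edge $i_0j_0$ have weight $1$.
\item Every other edge that meets an internal vertex has weight $0$.
\item All remaining edges have weight $1$.
\end{itemize}

\begin{lemma}
The matrix $B$ is $(\gamma,\rho')$-dense in $G$.
\end{lemma}

\begin{proof}
An internal vertex has at least $\gamma\Delta$ children. If $v\in V$ is not internal, then no element of $\Gamma(v)$ is internal, so $v$ has at least $q$ edges of weight one. A vertex outside $V$ has no internal neighbor, so all its edges have weight one.
\end{proof}

\subsection{The Scaling Factors Along the Trees}
The rest of the matrix affects the roots only through
\[
\alpha_k=\sum_{j\ne j_0}A_{i_0j}\,y_j^{(k)},\qquad\beta_k=\sum_{i\ne i_0}A_{ij_0}\,x_i^{(k)}.
\]

\begin{lemma}\label{lem-trees}
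There is $E\ge1$, with $E=e^{O(\omega)}$ and independent of $m'$, such that for all $k\ge0$,
\[
a^{k+1}\le\alpha_k\le Ea^{\min\{k,m\}},\qquad a^{m'}/E\le\beta_k\le Ea^{\min\{k,m'\}}.
\]
\end{lemma}

\begin{proof}
\emph{Bounds for all vertices.} Lemma~\ref{lem-walk} gives $x^{(k+1)}\le a^{-1}Qx^{(k)}$ and the analogous inequality for $y^{(k)}$. Hence $x^{(k)},y^{(k)}\le a^{-k-1}$. It follows that $y^{(k)}\ge a^k$, and so $\alpha_k\ge a^{k+1}$.

By Lemmas~\ref{lem-tail} and~\ref{lem-dense}, $\norm x\norm y=O(1)$. By Lemma~\ref{lem-global}, $\norm{z_k}\le\norm{1/y}\le\norm x$ and $\norm{1/z_k}\le\norm y$. So $y^{(k)}=yz_k$ and $x^{(k)}\le xP(1/z_k)$ both have mean $O(1)$. Now \eqref{eq-mix} gives $\norm{x^{(k+1)}}\le O(1)+\frac14\norm{x^{(k)}}$, and likewise for $y^{(k)}$. Thus $\norm{x^{(k)}}$ and $\norm{y^{(k)}}$ are $O(1)$, uniformly in $k$.

\emph{The last two levels.} Fix one tree. Let $w_t^{(k)}$ be the average over level $t$ of $x^{(k)}$ or $y^{(k)}$, according to the side on which that level lies. Levels $2m$ and $2m+1$ have at least $(\Delta/2)^{2m}\ge4^{-m}\Delta^{-8}n$ vertices each. This is at least $\kappa^{2t_0}n$ for an integer $t_0=O(1+m\zeta)=O(\omega)$. For $k\ge t_0$ apply Lemma~\ref{lem-walk} to $x^{(k)}\le a^{-t_0}Q^{t_0}x^{(k-t_0)}$ or to its analogue for $y^{(k)}$. For $k<t_0$ use the bound $a^{-k-1}$. We obtain $E_0=e^{O(\omega)}$, with $E_0\ge1/a$, such that
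\begin{equation}\label{eq-leaves}
w_{2m}^{(k)},\ w_{2m+1}^{(k)}\le E_0\qquad\text{for all }k.
\end{equation}

\emph{A recursion.} Let $b_t\in[a,1]$ be the total weight in $A$ from a vertex on level $t$ to its children. Then $b_t=a(1+O(\zeta))$ on thin levels, and $b_t=1-O(\zeta)$ on the others. Let $i$ be a row on a level $t\le2m-1$. Keeping only its children and using Jensen's inequality,
\[
x_i^{(k+1)}\le\frac1{b_t}\operatorname*{avg}_{j\text{ child of }i}\frac1{y_j^{(k+1)}}.
\]
Each child $j$ is internal, so its only nonzero entries lead to $i$ and to its own children. Hence
\[
\frac1{y_j^{(k+1)}}\le b_{t+1}\operatorname*{avg}_{i'\text{ child of }j}x_{i'}^{(k)}+\frac{x_i^{(k)}}\Delta.
\]
The computation for a column is the same, with $x^{(k)}$ at the children. All vertices on a level have equally many children, so averaging gives
\begin{equation}\label{eq-rec}
w_t^{(k+1)}\le\frac{b_{t+1}}{b_t}\,w_{t+2}^{(k)}+\frac{w_t^{(k)}}{a\Delta}\qquad(0\le t\le2m-1).
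\end{equation}

Let $\ell_t$ be the number of thin levels with index at least $t$, and let $\chi=1+C\zeta$ for a large constant $C$. We claim that
\begin{equation}\label{eq-levels}
w_t^{(k)}\le E_0\,\chi^{2m+1-t}\cdot\begin{cases}a^{\min\{k,\ell_t\}}&\text{if $t$ is odd},\\ a^{-\ell_t}&\text{if $t$ is even}.\end{cases}
\end{equation}
This holds for $k=0$, and for $t\ge2m$ by \eqref{eq-leaves}. For the other cases we use induction on $k$.
\begin{itemize}
\item If $t$ is odd and level $t+1$ is thin, then $b_{t+1}/b_t=a(1+O(\zeta))$ and $\ell_t=\ell_{t+2}+1$.
\item If $t$ is even and thin, then $b_{t+1}/b_t\le1/a$ and $\ell_t=\ell_{t+2}+1$.
\item Otherwise $b_{t+1}=b_t$ and $\ell_t=\ell_{t+2}=0$.
\end{itemize}
In each case the right side of \eqref{eq-rec} is at most the claimed bound for $w_t^{(k+1)}$ times
\[
(1+O(\zeta))\chi^{-2}+1/(a^2\Delta)\le1.
\]
This proves \eqref{eq-levels}.

\emph{Conclusion.} Put $E=2a^{-2}E_0\chi^{2m+1}$, which is $e^{O(\omega)}$ by \eqref{eq-m}. In the tree of $i_0$ we have $\alpha_k=b_0w_1^{(k)}$ and $\ell_1=m$. In the tree of $j_0$ we have $\beta_k=b_0w_1^{(k)}$ and $\ell_1=m'$. This gives the two upper bounds. In the tree of $j_0$, the average of $1/x^{(k)}$ over level $1$ is at most $w_0^{(k)}+w_2^{(k)}$, and $\ell_0=m'+1$. By Jensen's inequality, $\beta_k\ge a/(w_0^{(k)}+w_2^{(k)})\ge a^{m'}/E$.
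\end{proof}

Let $s$ be the least integer with $a^{2-s}\ge9E^3$. Then $s=O(\omega)=o(m)$, and we set $m'=m-s$.

\subsection{Slow Convergence at the Roots}

\begin{proof}[Proof of Theorem~\ref{thm-lower}(b)]
Write $\xi_k=x_{i_0}^{(k)}$. Since $A_{i_0j_0}=1/\Delta$,
\begin{equation}\label{eq-root}
\frac1{\xi_{k+1}}=\alpha_{k+1}+\frac1{\xi_k+\Delta\beta_k}.
\end{equation}
Let $F=\sqrt{\Delta E}/a$, so that $\xi_0\le1/a\le F$. For $k\le m'$, Lemma~\ref{lem-trees} gives $\alpha_{k+1}\ge a^{k+2}\ge\Delta\beta_k/F^2$. If also $\xi_k\le F$, then
\[
\frac1{\xi_{k+1}}\ge\frac{\Delta\beta_k}{F^2}+\frac1{F+\Delta\beta_k}\ge\frac1F.
\]
Hence $\xi_{m'}\le F$. For $k\ge m'$, \eqref{eq-root} gives $\xi_{k+1}\le\xi_k+\Delta Ea^{m'}$.

Put $N=\lfloor F/(\Delta Ea^{m'})\rfloor$. By \eqref{eq-m} and \eqref{eq-omega}, $N=\Phi^{1+o(1)}\ge s\ge1$. Take $k=m'+N\ge m$. Then $\xi_k\le2F$ and $\Delta\beta_k\le F$. Row $i_0$ of $A^{(2k+1)}$ has sum $\xi_k/\xi_{k+1}$, and
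\[
1-\frac{\xi_k}{\xi_{k+1}}=\frac{\Delta\beta_k}{\xi_k+\Delta\beta_k}-\alpha_{k+1}\xi_k
\ge\frac{\Delta a^{m'}}{3FE}-2FEa^m=FEa^m\Bigl(\frac{a^{2-s}}{3E^3}-2\Bigr)\ge a^m.
\]
We have $a^m=n^{-o(1)}>1/n$. Since the error is nonincreasing, $T(B,1/n)>2k+1>N$.
\end{proof}

\subsection{The Logarithmic Factor}
Knight's rate need not be attained from a particular starting point. The next lemma shows that it is attained after a small perturbation. The proof is Koenigs' classical linearization argument~\cite{Koe84}.

\begin{lemma}\label{lem-generic}
Suppose that $A$ has a doubly stochastic scaling with $0<\sigma<1$. For a dense set of vectors $v>0$,
\[
\liminf_{\varepsilon\to0}\frac{T(A\diag(v),\varepsilon)}{\ln(1/\varepsilon)}\ge\frac1{\ln(1/\sigma)}.
\]
\end{lemma}

\begin{proof}
Running the algorithm on $A\diag(v)$ amounts to starting from $z_0=v/y$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$ and let $u_k=\Pi\ln z_k$. Then $u_{k+1}=\Psi(u_k)$, where
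\[
\Psi(u)=-\Pi\ln\bigl(P^\top(1/(Pe^u))\bigr).
\]
This map is real analytic on $\one^\perp$ and fixes $0$. Its derivative at $0$ is $P^\top P$, which has norm $\sigma^2$ on $\one^\perp$. By Lemma~\ref{lem-global}, every orbit tends to $0$. Let $g\in\one^\perp$ be a unit eigenvector for $\sigma^2$, and put $\psi_k(u)=\sigma^{-2k}\ip g{\Psi^k(u)}$.

On a small complex ball around $0$, the map $\Psi$ is holomorphic and satisfies
\[
\norm{\Psi(u)}\le\sigma^{3/2}\norm u,\qquad|\ip g{\Psi(u)}-\sigma^2\ip gu|\le C_P\norm u^2
\]
for a constant $C_P$. So $|\psi_{k+1}(u)-\psi_k(u)|\le C_P\sigma^{k-2}\norm u^2$ there. Thus $\psi_k$ converges uniformly on the ball to a holomorphic function $\psi(u)=\ip gu+O(\norm u^2)$.

Every real orbit enters the ball. Hence the limit $\psi$ exists on all of $\one^\perp$, and it is real analytic because $\psi=\sigma^{-2k}\psi\circ\Psi^k$. It is not identically zero, so $\psi(u_0)\ne0$ for a dense set of $v$.

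The column sums of the iterate with index $2k$ are $z_k/z_{k+1}$. They tend to one, and for such $v$,
\[
\ip g{\ln(z_k/z_{k+1})}=\ip g{u_k-u_{k+1}}\sim(1-\sigma^2)\psi(u_0)\,\sigma^{2k}.
\]
So the error of this iterate is at least a positive constant times $\sigma^{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}(c)]
By Lemma~\ref{lem-global} we may take $(x,y)$ to be the limit of $(x^{(k)},y^{(k)})$. Let $\alpha,\beta$ be the limits of $\alpha_k,\beta_k$. Then $1-P_{i_0j_0}=x_{i_0}\alpha=y_{j_0}\beta$ and $x_{i_0}y_{j_0}\le\Delta$. By Lemma~\ref{lem-trees},
\[
1-P_{i_0j_0}\le\sqrt{\Delta\alpha\beta}\le\sqrt\Delta\,Ea^{m'}=\Phi^{-1+o(1)}.
\]
Testing $P$ on the centered indicators of $i_0$ and $j_0$ gives $\sigma\ge(P_{i_0j_0}-1/n)/(1-1/n)$. Hence $\ln(1/\sigma)\le\Phi^{-1+o(1)}$.

As $\rho<1$ and $n$ is large, $\rho'=(1+\zeta)\rho$. So $B\diag(v)$ is $(\gamma,\rho)$-dense in $G$ for every $v\in[1/(1+\zeta),1]^n$. Choose $v$ in this box by Lemma~\ref{lem-generic}, and take $\varepsilon$ small.
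\end{proof}

\subsection{Densities Below One Half}\label{sec-half}
For fixed $\gamma<1/2$, whp no bound in terms of $n$ and $\varepsilon$ holds in $G(n,d)$, for any $d\ge\ln^2n$. Let $I$ be the first $\lfloor n/2\rfloor+1$ rows and $J$ the first $\lfloor n/2\rfloor$ columns. Let $B_\beta$ have weight $\beta\in[0,1]$ on the edges in $I\times J^c$ and weight one on the other edges. By Chernoff's bound, whp $B_\beta$ is $(\gamma,1)$-dense in $G$. For $\beta>0$ it is scalable, because its support $G$ is fully indecomposable by Lemma~\ref{lem-dense}.

Every scaling of $B_0$ has $\sum_{i\in I}r_i\le\sum_{j\in J}c_j$, and hence error at least one. Each iterate is continuous in $\beta$. So $T(B_\beta,1/2)\to\infty$ as $\beta\to0$.

\appendix
\section{Proof of Fact~\ref{fact-random}}\label{app-random}

Since $d\ge\ln^2n$, we have $\zeta^2d/\ln n\to\infty$. Item (1) follows from Chernoff's bound and a union bound.

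For item (2) we use~\cite[Theorem 5.2]{LR15}. It implies that if a graph on $N$ vertices has independent edges of probability at most $D/N$, where $D\ge\ln N$, then whp its adjacency matrix is within $O(\sqrt D)$ of its expectation in operator norm. With $N=2n$ and $D=2d$ this gives $\norm{G-d\one\one^\top/n}_{\rm op}\le C_0\sqrt d$ for an absolute constant $C_0\ge1$. Testing on $\one$ shows that $\Delta\ge d-C_0\sqrt d$. So $G$ is a $\lambda$-expander with $\theta=\min\{1,d/\Delta\}$ and $\lambda=4C_0/\sqrt d$.

The probability that some set of $s\le n/d^2$ vertices, with $s\ge1$, spans at least $3s$ edges is at most
\[
\sum_{s\le n/d^2}\binom{2n}s\binom{\lfloor s^2/4\rfloor}{3s}\Bigl(\frac dn\Bigr)^{3s}
\le\sum_{s\le n/d^2}\Bigl(\frac{2en}s\Bigl(\frac{esd}{12n}\Bigr)^3\Bigr)^s\le\sum_{s\ge1}d^{-s}=o(1).
\]
So whp every such set induces a subgraph with a vertex of degree at most $5\le\lambda^2\Delta$. Since $\lambda^6\le d^{-2}$ for large $n$, the value $\nu=\lambda^2$ is admissible.

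For item (3), let $|S|=s\le n/d^2$. The number of neighbors of $S$ is binomial with mean $n(1-(1-d/n)^s)\ge(1-1/d)ds$. By Chernoff's bound it is less than $(1-\zeta)ds$ with probability at most $\exp(-\zeta^2ds/16)\le n^{-2s}$. There are at most $2n^s$ such sets, and a union bound completes the proof.

\end{document}
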